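# Pool Destruction in Oceanic Games: Far-Sighted Stakeholders under Shapley and Proportional Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stake pool formation in the oceanic model of Kiayias, Koutsoupias, Markakis and Tsamopoulos, where a pool earns a unit reward once its stake reaches a threshold, scaled to 1. We ask what a large stakeholder does if she judges a move only after the small players have reacted to it. We assume that the ocean of small players is large, drifts towards pools that pay it more than average, and cannot found pools, and that moves are free.

Under the Shapley scheme she then gains by destroying pools. With one large player of stake $a<1$, the Price of Stability tends to $1/(1-a)$ for $a\le 1/2$ and to $4a$ otherwise. Its worst case is thus 4, against $4/3$ for Nash equilibria, whereas under proportional sharing it remains 1.

We then let one stakeholder own all the atomic stake $B$ and use many identities, starting from decentralized pools with some slack. For integer $B$, the pool size that she can force is asymptotically exactly $(B+1)^{B+1}/B^B\approx eB$, against $B+1$ under proportional sharing. As $B$ grows, her best return per unit of stake tends to $1.2984\ldots$ The upper bounds follow from a sharp inequality: in any oceanic weighted voting game with ocean $k$ and major weights $a_i\le k$, the ocean has Shapley value at least $\prod_i(1-a_i/k)$.

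## 1 Introduction

Many Proof of Stake protocols reward only participants who commit a minimum stake. Smaller holders must therefore form pools, and the rule that divides a pool's reward affects how many pools there are. Kiayias, Koutsoupias, Markakis and Tsamopoulos [6] studied this effect in a population consisting of a few large players and an ocean of negligible ones.

They proved that division by the Shapley value has Price of Stability $4/3$, when the ocean is large and each large player holds more than a quarter of the threshold. Their equilibria also resist the splitting of stake across pools. Proportional sharing has Price of Stability 1, but lacks this resistance.

These results evaluate a deviation with everybody else held fixed. That is appropriate for a negligible player. A large player, however, changes what the small members of a pool earn when she joins it, and she can predict that some of them will leave. If enough of them do, the pool comes to depend on her, and it fails when she moves on. Since no small player can start a pool, the loss is permanent.

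Under the Shapley scheme she also has a motive for doing this. Fewer pools mean worse alternatives for the small players, and this lowers the price of the stake she needs in order to reach the threshold.

### 1.1 Our contribution

This leads to the following question.

> *Does a reward sharing scheme make it profitable for a large stakeholder to destroy pools, and how many can she destroy?*

We let the ocean react after each move of a large player. The reaction may be any continuous drift towards the better-paying pools that comes to rest and founds no new pools. Payoffs are measured at rest, the threshold is 1, and the bounds are asymptotic in the size of the ocean. The answers are governed by the function

$$
\lambda(B)=\begin{cases}1/(1-B), & 0<B\le 1/2,\\ 4B, & 1/2\le B\le 1,\\ (B+1)^{B+1}/B^{B}, & B\ge 1.\end{cases}
$$

**Incentives.** In the $4/3$-equilibria of [6], every large player gains by abandoning her pool for a pool of small players (Lemma 3.5). With one large player of stake $a<1$, the best partition immune to such far-sighted moves loses a factor of exactly $\lambda(a)$, which approaches 4 (Theorem 3.6). Under proportional sharing it loses nothing (Theorem 4.1).

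**Extent of the damage.** Large players with total stake $B$ cannot push the pool size past $\lambda(B)$, whatever identities they use, if the pools start with some slack. Acting as one, they can reach $\lambda(B)$ when $B\le1$ or $B$ is an integer (Theorem 3.3). The corresponding limit for proportional sharing is $B+1$.

**Sybil strategies.** The Sybil resistance of the Shapley scheme also fails once the ocean reacts. A sole large stakeholder with many identities earns at most $1.2984\ldots$ per unit of stake. Starting from the $4/3$-equilibrium, she can approach this return as her stake grows, but only by raising the pool size to about $2.15$ or more (Theorem 5.2).

Our main tool is a product lower bound on the Shapley value of the ocean (Theorem 3.1). It holds for every threshold and any number of large players. Appendix A proves its counterpart for finite weighted voting games.

### 1.2 Related work

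Oceanic games and their values are due to Milnor and Shapley [9]. Leonardos, Leonardos and Piliouras [7] applied them to mining and found incentives to merge within a single game. The pool formation model is that of [6], which lists convergence to good equilibria as future work but does not consider the deliberate destruction of pools.

Setting a patient player against myopic ones is standard in repeated games [4], and a leader who anticipates a non-atomic population appears in Stackelberg scheduling [10]. Brünjes et al. [3] use a different non-myopic equilibrium for stake pools, in which players anticipate which pools will become saturated.

False-name manipulation of the Shapley value was studied by Aziz et al. [1]. The results closest to our inequality are those of Gafni, Lavi and Tennenholtz [5]. With $m$ players of weight 1 and $n$ players of larger integer weights $a_i$, they show that player $i$ has value at most $a_i/(m+n)$. They also show that the large players together get at most twice their proportional share. In the oceanic limit, the first bound gives the ocean at least $1-\sum_i a_i/k$. Our bound strengthens this, and it remains positive when large players, each smaller than the ocean, hold most of the stake. For $B>1$, the linear bound would give $4B$ in place of $\lambda(B)$.

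Bloomfield [2] proved an exponential lower bound of a similar kind for renewal sequences and $p$-functions, where the jumps are independent. The greedy step in our proof finds a pure equilibrium of a weighted congestion game with two strategies and player-specific payoffs, a class treated by Milchtaich [8].

## 2 Model and definitions

### 2.1 Pools and reward schemes

We follow [6], with the threshold scaled to 1. There are finitely many atomic players and an ocean of mass $L$. A pool with ocean mass $k$ and atomic stakes $a_1,\dots,a_n$, of total $A$, is *winning* if $k+A\ge1$. It then earns 1, and otherwise it earns nothing.

**Reward schemes.** The *proportional* scheme pays $1/(k+A)$ per unit of stake in a winning pool. For the *Shapley* scheme, let the pool's ocean arrive at constant speed during $[0,1]$, and let each atomic member arrive at an independent uniform time. An atomic member is paid the probability that she is *pivotal*, meaning that her arrival lifts the accumulated stake from below the threshold to at least the threshold. The ocean receives the rest.

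Under either scheme, we write $\sigma$ for the ocean's total reward in a pool and call $r(k)=\sigma/k$ the pool's *rate*. A losing pool has rate 0.

**States.** A *state* is a partition of the players into finitely many pools. A pool is *public* if it contains positive ocean mass, and $W$ denotes the number of public winning pools. The ocean's average rate $\bar r$ is its total reward divided by $L$, so $\bar r\le W/L$.

A state is *settled* if all public pools have the same positive rate, which we denote by $1/l$. Pools without atomic members then have mass $l$, so we call $l$ the *pool size*. The atomic members of a public pool with ocean mass $k$ together earn

$$1-k/l. \tag{1}$$

### 2.2 Reactions and far-sighted stability

**Definition 2.1.** A *reaction* is a continuous redistribution of the ocean among the existing pools over times $t\ge0$, with the atomic players fixed, that satisfies two conditions.

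- **(R1)** A pool that is losing, or has no ocean, never gains ocean.
- **(R2)** Take any time at which $\bar r<1$. For some positive length of time afterwards, the public pools whose rate is above $\bar r$ lose no ocean, and those whose rate is below $\bar r$ gain none.

The reaction has an *outcome*, which is an accumulation point of the path at which all public pools have equal rates.

We fix an arbitrary rule that assigns a reaction and an outcome to each state. Our results hold for every such rule.

**Remark 1.** The replicator dynamics $\dot k_j=k_j(r_j-\bar r)$ is one such rule. Rates are Lipschitz on the winning range of each pool, as formula (2) below shows for the Shapley scheme. A pool that drops below the threshold continues with rate 0, and this happens finitely often. The function $\sum_j\int_0^{k_j}r_j$ has time derivative $\sum_jk_j(r_j-\bar r)^2$, so accumulation points are rest points, as usual in potential games [11].

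The following lemma is all that we need from (R2). In it, $r(\kappa)$ is the rate that the pool would have with its current atomic members and ocean mass $\kappa$.

**Lemma 2.2 (Barriers).** *Consider a reaction that starts with $W<L$, under either scheme. The following hold throughout the reaction and in its outcome.*

*(a) A pool that starts with $k\ge\kappa$, where $r(\kappa)>W/L$, keeps $k\ge\kappa$.*

*(b) A pool that starts with $k\le\kappa$, where $r(\kappa)<\bar r$ at all times, keeps $k\le\kappa$.*

*(c) A winning pool with atomic stake $A<1$ remains winning and public.*

*Proof.* By (R1), the number of public winning pools cannot grow, so $\bar r\le W/L<1$ at all times. If (a) or (b) failed at some time, then (R2) would fail at the last earlier time with $k=\kappa$. Both inequalities pass to accumulation points.

For (c), apply (a) with $\kappa=1-A$. The rate there is 1 under proportional sharing. Under the Shapley scheme it is $1/(1-A)\ge1$, since no atomic player is pivotal. ∎

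**Moves.** Starting from a settled state, an atomic player may move to another pool, or *park* her stake in a new pool of her own. The ocean then reacts, and she may move again. A state is *reachable* if it is the outcome of finitely many such steps. If she may use *many identities*, a move is any redivision of her stake into finitely many parts, placed in any pools. Several parts may share a pool.

The number $W$ never increases along a sequence of settled states. Winning pools without ocean are not counted in $W$, but their number is at most the total atomic stake.

**Definition 2.3.** A settled partition into winning pools is *far-sighted stable* if no atomic player, moving alone with a single identity, can reach a settled state in which she earns strictly more. The *far-sighted Price of Stability* is the minimum of $OPT/W$ over such partitions, where $OPT$ is the largest possible number of winning pools.

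**Remark 2.** This describes a fully patient player: moves cost nothing, and rewards collected during a reaction are ignored. The inability of the ocean to found pools is inherited from the unilateral deviations of [6].

## 3 Analysis of the Shapley scheme

### 3.1 The ocean's share of a pool

It is convenient here to allow any threshold $q$ with $0<q\le k+A$, where $k>0$. For $S\subseteq[n]$, put $a(S)=\sum_{i\in S}a_i$ and $t_S=(q-a(S))/k$.

Up to events of probability zero, no atomic player is pivotal exactly when, for some $S$, the players who have arrived by time $t_S\in[0,1]$ are those of $S$. These events are disjoint, because the accumulated stake is strictly increasing. Hence

$$\sigma=\sum_{S:\;0\le t_S\le 1}t_S^{|S|}(1-t_S)^{n-|S|}. \tag{2}$$

The formula has two invariances.

- **Symmetry.** If $q<k+A$, replacing $q$ by $k+A-q$ leaves $\sigma$ unchanged. To see this, replace each $S$ by its complement.
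- **Truncation.** Lowering a stake $a_i>q$ to $q$ leaves $\sigma$ unchanged, since sets containing $i$ contribute nothing in either case.

For $q=1$ and one atomic player of stake $a\le 1$, formula (2) recovers the rate implied by [6, Lemma 3.1]:

$$r(k)=\frac{1-a}{k^2}\quad(1-a\le k\le1),\qquad r(k)=\frac{k-a}{k^2}\quad(k\ge1). \tag{3}$$

With many players, (2) has exponentially many terms and need not be monotone in $q$. Nevertheless, it has a simple lower bound.

**Theorem 3.1.** *For every threshold $0<q\le k+A$,*

$$\sigma\ \ge\ \prod_{i=1}^n\max\Big\{0,\,1-\frac{a_i}{k}\Big\}.$$

*Equality holds when $a_1=\dots=a_n=q\le k$.*

*Proof.* Rescale so that $k=1$. We may assume that every $a_i<1$. The right-hand side is then the volume of the box $R=\prod_i[0,1-a_i]$. For each $S$ with $0\le t_S\le1$, let

$$R_S=\{v\in R:\ v_i\le t_S\text{ for } i\in S,\quad v_i>t_S-a_i\text{ for } i\notin S\}.$$

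The sides of $R_S$ have length at most $t_S$ for $i\in S$, and at most $1-t_S$ for $i\notin S$. So the volume of $R_S$ is at most the term of $S$ in (2), and it suffices to show that these boxes cover $R$.

Fix $v\in R$ and scan the players in increasing order of $v_i$. Accept player $i$ if $v_i+a_i+a(S')\le q$, where $S'$ is the set accepted so far. Let $S$ be the final accepted set.

- If $j$ is the last accepted player, then every $i\in S$ satisfies $v_i\le v_j\le q-a(S)=t_S$.
- If $i$ was rejected, then $v_i+a_i>q-a(S')\ge t_S$.

It remains to check that $t_S\in[0,1]$. If $S\neq\emptyset$, the first item gives $t_S\ge0$, and otherwise $t_S=q>0$. If $S\ne[n]$, the second item gives $t_S<v_i+a_i\le1$, and otherwise $t_S=q-A\le1$. Thus $v\in R_S$.

When all stakes equal $q$, only $S=\emptyset$ contributes to (2), and equality follows. ∎

We will use two consequences:

$$\sigma\ge1-\frac Ak,\qquad\text{and}\qquad \sigma\ge\Big(1-\frac qk\Big)^{A/q}\ \text{ if } q<k. \tag{4}$$

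The first is immediate. For the second, truncate the stakes at $q$ and apply $1-\theta x\ge(1-x)^\theta$, valid for $\theta,x\in[0,1]$, with $\theta=a_i/q$ and $x=q/k$.

We now return to threshold 1. The next lemma explains the function $\lambda$. Let $\kappa(B)$ be $1$, $2B$ and $B+1$, respectively, on the three ranges in the definition of $\lambda$. Note that $1\le\kappa(B)<\lambda(B)$.

**Lemma 3.2.**

*(a) Every pool with atomic stake at most $B$ has $r(\kappa(B))\ge1/\lambda(B)$.*

*(b) Suppose that the atomic members are one player of stake $B\le1$, or $B$ players of stake 1. Then $r(k)\le1/\lambda(B)$ for all $k\ge1$.*

*Proof.* For $k\ge1$, let $g(k)=(1-B/k)/k$ if $B\le1$, and $g(k)=(1-1/k)^B/k$ if $B\ge1$. By (4), every pool in (a) has $r\ge g$. By (2), the pools in (b) have $r=g$. Differentiation shows that the maximum of $g$ on $[1,\infty)$ is attained at $\kappa(B)$ and equals $1/\lambda(B)$. ∎

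### 3.2 How many pools can be destroyed

In this subsection, one stakeholder controls all the atomic stake $B$ and may use many identities. A limit on what she can do also applies to any group of large players with total stake $B$.

**Theorem 3.3.** *Fix $B>0$ and $\delta\in(0,1)$. There is a constant $C=C(B,\delta)$ such that the following hold under the Shapley scheme, for all large $L$ and every initial settled state with $W_0\le(1-\delta)L$ public pools.*

*(i) Every reachable state has $W\ge\min\{W_0,\,L/\lambda(B)\}-C$.*

*(ii) If $B\le1$ or $B$ is an integer, she can reach a settled state with $W<L/\lambda(B)+1$.*

The difficulty in (i) is that she may spread tiny identities over many pools and try to bring them down together. The following lemma rules this out.

**Lemma 3.4.** *Suppose that a settled state satisfies $\kappa/l\le1-\theta$, where $\kappa,\theta>0$. Then at most $B(1+1/\theta)$ public pools have ocean mass below $\kappa$.*

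*Proof.* Take such a pool, with ocean mass $k$ and atomic stake $A$. By (4), $k/l=\sigma\ge1-A/k$, so $A\ge k(1-k/l)\ge\theta k$. The pool is winning, so also $A\ge1-k$. Together these give $A\ge\theta/(1+\theta)$, and the total atomic stake is $B$. ∎

*Proof of Theorem 3.3.* Write $\lambda=\lambda(B)$ and $\kappa=\kappa(B)$, and put

$$\theta=1-\kappa/\lambda,\qquad C_1=B(1+1/\delta),\qquad C_2=B(1+1/\theta),\qquad C=2C_1+C_2.$$

(i) We may assume that $\min\{W_0,L/\lambda\}>C$. Each pool shown below to survive has a positive rate by (4), so all the outcomes that arise are settled.

We first show that one move destroys at most $2C_1$ pools. Before the move, $1/l\le W/L\le1-\delta$. By Lemma 3.4, at most $C_1$ public pools have $k<1$. After the move, at most $B/\delta\le C_1$ pools have atomic stake $\delta$ or more. Every other public pool has $k\ge1$, and it has $r(1)>1-\delta$ by (4). By Lemma 2.2(a), it survives the reaction.

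Now consider the first state of the sequence with $W<L/\lambda$. If there is none, we are done. This state has $W\ge\min\{W_0,\,L/\lambda-2C_1\}$ and $l>\lambda$. By Lemma 3.4, all but $C_2$ of its public pools have $k\ge\kappa$.

Whatever she places in one of these pools later, Lemma 3.2(a) gives $r(\kappa)\ge1/\lambda>W/L$. By Lemma 2.2(a), these pools keep $k\ge\kappa\ge1$ forever. This proves (i).

(ii) Suppose that $W_0\ge L/\lambda+1$. She first parks all her stake. By (i), some public pools survive. As long as $W\ge L/\lambda+1$, she repeats the following *eviction*.

She places the identities of Lemma 3.2(b) in one public pool and waits. The other $W-1$ pools survive by Lemma 2.2(c), and each ends with mass $l$. If her pool ended with $k\ge1$, then Lemma 3.2(b) would give $l\ge\lambda$. The ocean would then have mass at least $(W-1)\lambda+1>L$, which is impossible.

So her pool ends with $k<1$. She parks her stake again, and exactly one public pool has been lost. ∎

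**Remark 3.** For $B\ge1$ we have $eB<\lambda(B)<e(B+1)$. If $B>1$ is not an integer, she can still use $\lfloor B\rfloor$ units, so the limit lies between $\lambda(\lfloor B\rfloor)$ and $\lambda(B)$.

If identities must be strictly below the threshold, as in [6], she can use stakes $1-\varepsilon$ with $\varepsilon<1/2$. By (2), this raises the rates in Lemma 3.2(b) by at most $B\varepsilon$. She therefore gets arbitrarily close to the same limit.

### 3.3 The far-sighted Price of Stability

We now turn to incentives, with one identity per player. Suppose that a player of stake $a<1$ is the only atomic member of a public pool, in a settled state with $l<\lambda(a)$. Lemma 3.2(b) forces $k<1$. By (3) and (1), her pool's ocean mass and her reward are

$$k=\sqrt{(1-a)\,l},\qquad u=1-\sqrt{(1-a)/l}. \tag{5}$$

Thus her reward increases with the pool size.

**Lemma 3.5.** *Suppose that the atomic players, with stakes $a_1,\dots,a_n<1$, occupy distinct public pools of a settled state. Assume that $n+2\le W<L+1$ and $L/(W-n-1)<\min_i\lambda(a_i)$. If one of them moves to a pool without atomic members, then exactly one pool is lost, and all $n$ players earn strictly more in the outcome.*

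*Proof.* Initially $l\le L/(W-n)$, so (5) applies to every player. In particular, the abandoned pool has $k<1$ and becomes losing. The remaining $W-1<L$ pools survive by Lemma 2.2(c).

The new pool size satisfies $l'\le L/(W-n-1)$, so (5) applies again. Counting the ocean before and after the move gives

$$(W-n)\,l+\sum_i\sqrt{(1-a_i)\,l}\ =\ L\ =\ (W-n-1)\,l'+\sum_i\sqrt{(1-a_i)\,l'}.$$

Hence $l'>l$, and every reward in (5) increases. ∎

In the equilibria constructed in [6, Theorem 3.2], the large players occupy distinct pools, each has $a_i>1/4$, and $l\to4/3$ as $L$ grows. The condition $a_i>1/4$ is equivalent to $\lambda(a_i)>4/3$. So, for fixed stakes and large $L$, none of these equilibria is far-sighted stable.

**Example 3.1.** The tight instance of [6] has one large player, with $a=2/3$. At $l=4/3$ she earns $1/2$. By moving repeatedly, she raises $l$ to nearly $8/3$, gaining at every step. She ends with nearly $1-\sqrt{1/8}\approx0.646$, and about half of the pools are gone.

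**Theorem 3.6.** *Consider the Shapley scheme with one atomic player, of fixed stake $a\in(0,1)$. As $L\to\infty$, the largest number of pools in a far-sighted stable partition is $L/\lambda(a)+O(1)$. Hence the far-sighted Price of Stability tends to $\lambda(a)$, whose supremum over $a$ is 4.*

*Proof.* Every partition has $W\le L+a<L+1$. If $W>L/\lambda(a)+2$, then Lemma 3.5 with $n=1$ gives a profitable move. This proves the upper bound on $W$.

For existence, divide the ocean equally among $W_0=\lfloor L/\lambda(a)\rfloor$ pools, with the player parked. By Theorem 3.3(i), with $\delta=1-1/\lambda(a)$, every reachable state has $W_0-C\le W\le W_0$.

In a settled state where she belongs to a public pool, its ocean mass satisfies $(L-k)\,r(k)=W-1$. By (3), this equation has finitely many solutions for each $W$. So her reward takes finitely many values on the reachable states, and we can choose a state that maximizes it.

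The maximum is positive. Indeed, in a public pool she earns zero only at $k=1-a$, where the rate exceeds 1, while $1/l\le W/L<1$. So in the chosen state her pool is winning, as are all the others. Anything reachable from this state is reachable from the initial one, and therefore the state is far-sighted stable. Finally, $OPT=\lfloor L+a\rfloor$. ∎

**Remark 4.** The chosen state is also a Nash equilibrium, so requiring both properties gives the same bound. It has $l\ge L/W\ge\lambda(a)$, and a move to another pool pays $a/l$ before the reaction. If $k\ge1$, she currently earns $a/k\ge a/l$, since $k\le l$. If $k<1$, then $l<1/(1-a)$ by (3), which forces $a>1/2$ and $l>2$. In that case she earns $1-k/l>1/2>a/l$.

## 4 Robustness of proportional sharing

Evictions are also possible under proportional sharing. However, they stop earlier, since $B+1<\lambda(B)$ for all $B>0$, and a sole large player below the threshold gains nothing from them.

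**Theorem 4.1.** *Consider the proportional scheme, with one stakeholder who controls all the atomic stake $B$.*

*(i) Both parts of Theorem 3.3 hold for every $B>0$, with $B+1$ in place of $\lambda(B)$.*

*(ii) If $B<1\le L$, the far-sighted Price of Stability is 1. This remains true if she may use many identities.*

*Proof.* (i) A winning pool has $\sigma=k/(k+A)\ge1-A/k$ and a positive rate. If $A\le B$, then $r(1)\ge1/(B+1)$. If $A=B$, then $r(k)\le1/(B+1)$ for all $k\ge1$. Apart from Lemma 2.2, these are the only facts used in Section 3.2, now with $\kappa=1$.

(ii) Take a settled state in which she has stake $b\le B$ in public pools. These pools all have total stake $(L+b)/W$, and her remaining stake earns nothing. So her reward is

$$\frac{bW}{L+b}\ \le\ \frac{B\,\lfloor L+B\rfloor}{L+B}.$$

Equality holds in the partition into $OPT=\lfloor L+B\rfloor$ pools of equal total stake, which is therefore far-sighted stable. ∎

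## 5 Sybil strategies

Theorem 5.3 of [6] shows that the Shapley equilibria resist Sybil strategies with one identity per pool, when the ocean is held fixed. Even these strategies become profitable once the ocean reacts.

**Example 5.1.** Let $L$ be large, and take one large player with $a=1/2$ in the equilibrium with $l=4/3$. She earns $1-\sqrt{3/8}\approx0.388$. Suppose that she sends two identities of stake $1/4$ to two other pools. Her immediate reward is only $0.375$.

The reaction changes $l$ by $o(1)$. For stake $1/4$, the rate (3) is continuous and strictly decreasing, with $r(1)=3/4$. So both pools end with $k=1+o(1)$, and by (1) she earns $1/2-o(1)$ in total.

She can do better still by placing several identities in one pool. The product inequality determines exactly how much better.

**Lemma 5.1.** *Under the Shapley scheme, atomic identities with total stake $b<1$ in one pool together earn at most*

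$$f(b)=1-e^{-b/(1-b)}.$$

*This is the exact supremum over all divisions of $b$ and all ocean masses.*

*Proof.* Let $d=k+b-1$. If $d\le0$, the identities earn nothing. Otherwise $0<d<k$, and by symmetry we may compute $\sigma$ at threshold $d$. Then (4) gives

$$\sigma\ge\Big(1-\frac dk\Big)^{b/d}=\Big(1+\frac d{1-b}\Big)^{-b/d}\ge e^{-b/(1-b)}.$$

Take $n$ identities of stake $b/n$, with $d=b/n$. The first inequality is then an equality by Theorem 3.1, and the second becomes tight as $n\to\infty$. ∎

With $\mu=b/(1-b)$, we have $f(b)/b=(1-e^{-\mu})(1+1/\mu)$. This tends to 1 at both ends of the range. Its derivative has the sign of $e^{-\mu}(1+\mu+\mu^2)-1$, which starts at 0, increases up to $\mu=1$, and then decreases to $-1$. So there is a unique maximizer $\mu^*\approx1.7933$. Put

$$b^*=\frac{\mu^*}{1+\mu^*}\approx0.642,\qquad\gamma=\frac{f(b^*)}{b^*}\approx1.2984,\qquad l^*=\frac{1-b^*}{1-f(b^*)}\approx2.151.$$

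**Theorem 5.2.** *Consider the Shapley scheme, with one stakeholder who controls all the atomic stake $B$ and may use many identities.*

*(i) She never earns more than $\gamma B$. For each $l_0\in[1,l^*)$ there is $\gamma_0<\gamma$, depending only on $l_0$, such that she earns at most $\gamma_0B$ in every settled state with $l\le l_0$.*

*(ii) Fix $B>2$ and $\varepsilon,\delta\in(0,1/2)$, and let $L$ be large. From any settled state with $L/2\le W_0\le(1-\delta)L$, she can reach a settled state in which she earns at least $(\gamma-\varepsilon)(B-2)$.*

*Proof.* (i) A pool in which she has stake $b\ge1$ pays her at most $b$. If $b<1$, it pays at most $f(b)\le\gamma b$. This gives the first claim.

In a settled state with $l\le l_0$, a winning pool with $b<1$ is public and has $k\ge1-b$. By (1), it pays her at most $1-(1-b)/l_0$. At $b=b^*$, this is strictly less than $f(b^*)$. So her return per unit is bounded away from $\gamma$ in a neighborhood of $b^*$. Outside that neighborhood, $f(b)/b$ is itself bounded away from $\gamma$.

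(ii) Let $b=b^*$, $k_0=1-b$ and $k_1=k_0+b/n$. By the proof of Lemma 5.1, a pool with $n$ identities of stake $b/n$ has

$$r(k_1)=\frac{(k_0/k_1)^n}{k_1}=:\frac1{l_1}.$$

As $n\to\infty$, we have $l_1\to l^*$ and $1-k_1/l_1\to\gamma b$. We can therefore fix $n$ and $l_2$ such that

$$k_1<\tfrac12,\qquad 2<l_2<l_1<3,\qquad 1-k_1/l_2>(\gamma-\varepsilon)b.$$

She first parks her stake, which destroys at most $2C_1$ pools. She then evicts pools one at a time, as in Theorem 3.3(ii), using one identity of stake 1. Since $2<l_2<\lambda(1)=4$, she can stop at exactly $W=\lceil L/l_2\rceil$.

Next she occupies $p=\lfloor(B-1)/b\rfloor$ of these pools, one after another. The untouched pools survive by Lemma 2.2(c), so from now on $(W-p)/L\le\bar r\le W/L$. Thus $\bar r\to1/l_2$ uniformly as $L\to\infty$. Each occupation takes two moves.

1. She inserts one identity of stake $a=1-\hat k^2/l_2$, where $\hat k=(k_0+k_1)/2$. Since $a>7/8$, we have $\lambda(a)>3>l$ for large $L$. By (5), the pool ends with ocean mass $\hat k+o(1)$, which lies in $(k_0,k_1)$.
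2. She replaces that identity by $n$ identities of stake $b/n$. The pool is still winning, because $k>k_0$.

She always has enough stake, since $pb+1\le B$. For large $L$, we have $r(k_1)=1/l_1<\bar r$ at all later times. By Lemma 2.2(b) and (c), each occupied pool keeps $k\in[k_0,k_1]$.

By (1), each of these pools finally pays her at least $1-k_1/l$, which exceeds $(\gamma-\varepsilon)b$ for large $L$. The claim follows from $pb\ge B-2$. ∎

In [6], a player whose stake exceeds the threshold is assumed to run her own pools, earning 1 per unit. This is supported there for equal splits with one identity per pool. Theorem 5.2 shows that a sufficiently rich, patient player can earn almost 30% more under the Shapley scheme, and that the full gain requires her to destroy pools. Under proportional sharing, no identity ever earns more than its stake.

## 6 Conclusions

When the ocean is large and reacts to the moves of a single patient stakeholder, the two schemes compare as follows.

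1. If she has one identity below the threshold, the far-sighted Price of Stability of the Shapley scheme has supremum 4. For proportional sharing it is 1.
2. If she has integer stake $B$ and the pools start with some slack, she can force the pool size up to $(B+1)^{B+1}/B^B$ under the Shapley scheme, and up to $B+1$ under proportional sharing. Both limits are exact.
3. If she uses many identities, her return per unit under the Shapley scheme is at most $1.2984\ldots$, which is tight as her stake grows. Under proportional sharing it is at most 1.

### 6.1 Future work

Lemma 3.5 and Theorem 3.3(i) cover several large players, but we have determined the far-sighted Price of Stability only for one. It is open whether 4 remains an upper bound for several independent players in a large ocean. The exact limit in Theorem 3.3 is also open for non-integer $B>1$.

Each eviction yields a small gain, and the full attack takes a number of moves proportional to $L$. It would therefore be useful to know which exit delays or fees deter it. Finally, one could let groups of small players found pools at a coordination cost, and study the resulting balance between creation and destruction.

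## References

[1] H. Aziz, Y. Bachrach, E. Elkind and M. Paterson. False-name manipulations in weighted voting games. *Journal of Artificial Intelligence Research* 40, 2011.

[2] P. Bloomfield. Lower bounds for renewal sequences and p-functions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 19, 271–273, 1971.

[3] L. Brünjes, A. Kiayias, E. Koutsoupias and A.-P. Stouka. Reward sharing schemes for stake pools. *IEEE EuroS&P*, 2020.

[4] D. Fudenberg and D. K. Levine. Reputation and equilibrium selection in games with a patient player. *Econometrica* 57, 1989.

[5] Y. Gafni, R. Lavi and M. Tennenholtz. Worst-case bounds on power vs. proportion in weighted voting games with application to false-name manipulation. arXiv:2108.09216, 2021.

[6] A. Kiayias, E. Koutsoupias, E. Markakis and P. Tsamopoulos. Pool formation in oceanic games: Shapley value and proportional sharing. arXiv:2505.04422, 2025.

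[7] N. Leonardos, S. Leonardos and G. Piliouras. Oceanic games: Centralization risks and incentives in blockchain mining. *MARBLE*, 2019.

[8] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior* 13, 1996.

[9] J. W. Milnor and L. S. Shapley. Values of large games II: Oceanic games. *Mathematics of Operations Research* 3, 290–307, 1978.

[10] T. Roughgarden. Stackelberg scheduling strategies. *SIAM Journal on Computing* 33, 2004.

[11] W. H. Sandholm. Potential games with continuous player sets. *Journal of Economic Theory* 97, 2001.

## Appendix A. The product inequality in the atomic model

Theorem 3.1 has a sharp counterpart in the finite setting of [5].

**Theorem A.1.** *Consider a weighted voting game with $m\ge1$ unit players and $n$ further players with integer weights $1\le a_1\le\dots\le a_n$, of total $A$. For every integer threshold $1\le q\le m+A$, the $m$ unit players together have Shapley value at least*

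$$\prod_{i=1}^n\max\Big\{0,\,1-\frac{a_i}{m+i}\Big\}.$$

*Equality holds when $a_1=\dots=a_n=q\le m$.*

*Proof.* We may assume that $a_i<m+i$ for all $i$. Treat the unit players as indistinguishable. There are then $\prod_i(m+i)$ equally likely orders, obtained by inserting players $1,\dots,n$ in turn.

For $S\subseteq[n]$, put $j=q-a(S)$ and $s_i=|S\cap[i-1]|$. If $1\le j\le m$, the number of orders in which a unit player is pivotal, and $S$ is the set of other players before her, is

$$\prod_{i\in S}(j+s_i)\prod_{i\notin S}(m+i-j-s_i). \tag{6}$$

For other values of $j$ there are no such orders. In the equality case, only $S=\emptyset$ contributes, which gives the stated value.

Let $R=\prod_i\{1,\dots,m+i-a_i\}$. We claim that for each $v\in R$ there is a set $S$ with

$$v_i\le j+s_i\quad(i\in S),\qquad v_i>j+s_i-a_i\quad(i\notin S). \tag{7}$$

Such a set has $j\ge1$, by (7) for its smallest element, or because $S=\emptyset$. It has $j\le m$, by (7) for the smallest index outside it, or because $S=[n]$. For a fixed $S$, the number of $v\in R$ satisfying (7) is at most (6). So the claim implies that at least $|R|$ orders have a unit pivot, which is the theorem.

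To prove the claim, start with a list of the unit players and insert each player $i=1,\dots,n$ at position $v_i$. Let $g_i$ be the number of unit players before $i$, and let $P_i$ be the set of players in $[i-1]$ who are before $i$. Then $v_i=1+g_i+|P_i|$.

Scan the list from the front. Accept $i$ if $1+g_i+a_i+a(S')\le q$, where $S'$ is the set accepted so far, and let $S$ be the final set.

Suppose that $i$ is accepted. Each $i'\in P_i$ was scanned earlier and has $g_{i'}\le g_i$ and $a_{i'}\le a_i$, so she was accepted too. Hence $s_i\ge|P_i|$. The test passed by the last accepted player gives $1+g_i\le j$, and therefore $v_i\le j+s_i$.

Suppose that $i$ is rejected when the accepted set is $S'$. Then $s_i\le|P_i|+|S\setminus S'|\le|P_i|+a(S\setminus S')$. Hence

$$v_i-s_i\ \ge\ 1+g_i-a(S\setminus S')\ >\ q-a_i-a(S)\ =\ j-a_i.$$

This proves (7). ∎

The product is always at least $1-A/(m+n)$, which is the bound obtained by summing [5, Theorem 3.2]. This follows by induction on $n$ from the inequality

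$$\Big(1-\frac{x}{N-1}\Big)\Big(1-\frac aN\Big)\ge1-\frac{x+a}{N},$$

valid for $N\ge2$, $x\ge0$ and $1\le a\le N$.
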